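# Fejér Target Sets for Splitting Pairs of Monotone Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Projective splitting solves $0\in A(x)+B(x)$ in a Hilbert space $\mathcal H$ by approaching an extended solution set $S_{\rm e}(A,B)\subset\mathcal H\times\mathcal H$ Fejér monotonically. Douglas-Rachford splitting approaches the image of this set under $(z,w)\mapsto z+\eta w$. We determine which linear images can serve as such targets, over all deterministic methods that access $A$ and $B$ only through resolvents with scalar parameters.

Let $\dim\mathcal H\ge2$, and let $L$ be a bounded linear map of $\mathcal H\times\mathcal H$ onto a nonzero Hilbert space. Some method is Fejér monotone and weakly convergent to $L(S_{\rm e}(A,B))$ for every solvable maximal monotone pair if and only if two conditions hold: the form $\langle z,w\rangle$ is definite on $\ker L$, and some map $z+\eta w$ with $\eta\ne0$ has finite rank there. In particular, no such method exists for the solution set $(A+B)^{-1}(0)$ itself. For Lipschitz, strongly monotone pairs with unknown constants, the rank condition alone is necessary and sufficient.

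## 1 Introduction

Our subject is the geometry available to splitting methods for the inclusion

$$0\in A(x)+B(x),\tag{1}$$

with $A$ and $B$ maximal monotone on a real Hilbert space $\mathcal H$. Here, a splitting method is one that learns about the operators only by evaluating $(I+\mu A)^{-1}$ and $(I+\lambda B)^{-1}$ for scalars $\lambda,\mu>0$.

Most convergence proofs for such methods exhibit a *target set* to which the iterates are Fejér monotone: no iteration increases the distance to any point of the set. The survey [5] develops this viewpoint systematically. The obvious target is $(A+B)^{-1}(0)$, but the standard methods for general pairs do not use it. The *projective splitting* methods of Eckstein and Svaiter [7] instead use

$$S_{\rm e}(A,B)=\{(z,w)\in\mathcal H\times\mathcal H\mid w\in B(z),\ -w\in A(z)\},$$

and can change their proximal parameters at every iteration. *Douglas-Rachford* splitting [6, 10] has a fixed parameter $\eta>0$. As noted in [7, Section 5.4], its target is

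$$S_\eta(A,B)=\{z+\eta w\mid (z,w)\in S_{\rm e}(A,B)\}.$$

All three sets are linear images of $S_{\rm e}(A,B)$, so we ask which linear images are possible targets. For example, could a method that stores and combines many evaluations be Fejér monotone to $(A+B)^{-1}(0)$?

We answer this question for deterministic methods, with no restriction on their memory, their adaptivity, or the number of evaluations per iteration. Let $L$ be a bounded linear map of $\mathcal H\times\mathcal H$ onto a nonzero Hilbert space, and consider the conditions

* **(D)** $\langle z,w\rangle\neq0$ for every nonzero $(z,w)\in\ker L$.
* **(R)** For some $\eta\ne0$, the map $(z,w)\mapsto z+\eta w$ has finite rank on $\ker L$.

When $\dim\mathcal H\ge2$, the set $L(S_{\rm e}(A,B))$ is the target of a method converging for all solvable pairs exactly when (D) and (R) hold. If only Lipschitz, strongly monotone pairs must be handled, with constants unknown to the method, the criterion is (R) alone.

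The closest earlier results concern *lifting*, the number of copies of $\mathcal H$ on which a fixed-point iteration acts. Ryu [16] characterized Douglas-Rachford splitting among the frugal methods without lifting, where *frugal* means that each resolvent is evaluated once per iteration. He also showed that no such method exists for three operators. Malitsky and Tam [12] proved that frugal methods for $n$ operators need $n-1$ copies; see also [14]. These theorems treat stationary iterations built from resolvents and fixed linear combinations, so they do not cover steps computed from inner products, as in [7]. They do not assume Fejér monotonicity, and hence neither contain nor are contained in our results. Sufficient conditions for convergence in degenerate metrics appear in [4].

Section 2 sets up the framework and states the criterion. Sections 3 and 4 prove that (D) and (R) are necessary, by resisting-oracle arguments in the tradition of Nemirovsky and Yudin [15]. Both exploit the many operators that agree with a finite history; a related observation about certifying residuals of a single operator is [9, Proposition 7.2]. Section 5 proves sufficiency with a projective method built from the separators of [7].

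Section 6 considers special cases. In infinite dimension, every convergent method has Lipschitz, strongly monotone instances on which it starts at the solution and then travels arbitrarily far away. Again in infinite dimension, we show that the target $S_\eta(A,B)$ cannot be used without the exact parameter $\eta$. We also extend the bound $n-1$ to Fejér methods that are neither frugal nor linear, when the target is a blockwise scalar image of the extended solution set.

The restriction to resolvents matters. If one operator is Lipschitz and may be evaluated directly, Tseng's method [18] is Fejér monotone to $(A+B)^{-1}(0)$. We also make no claim about randomized methods, or about methods designed only for subdifferentials.

## 2 A generic resolvent framework

Give $\mathcal V=\mathcal H\times\mathcal H$ its canonical inner product. Following the viewpoint of [17], we describe monotonicity through an indefinite form. For $p=(z,w)$ and $p'=(z',w')$, let

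$$q(p)=\langle z,w\rangle,\qquad [p,p']=\langle z,w'\rangle+\langle z',w\rangle .$$

Then $q(p+p')=q(p)+[p,p']+q(p')$ and $|q(p)|\le\frac12\|p\|^2$. Also $[p,p']=\langle Jp,p'\rangle$, where $J$ is the isometry $(z,w)\mapsto(w,z)$. We call $p$ *null* if $p\neq0$ and $q(p)=0$.

For $\eta\ne0$, let $N_\eta=\{(z,w)\mid z+\eta w=0\}$. One checks that

$$q(p)=-\frac{\eta}{1+\eta^2}\|p\|^2\quad\forall\,p\in N_\eta,\qquad\qquad [N_\eta,N_{-\eta}]=\{0\}.\tag{2}$$

To treat the two operators together, let $X$ stand for either $A$ or $B$, and define

$$\sigma_A=-1,\qquad\sigma_B=1,\qquad\Gamma_X=\{(x,\sigma_X\xi)\mid\xi\in X(x)\}.$$

Monotonicity of $X$ says that $\sigma_Xq\ge0$ on $\Gamma_X-\Gamma_X$, and $S_{\rm e}(A,B)=\Gamma_A\cap\Gamma_B$.

An *evaluation* of $X$ with parameter $\lambda>0$ and argument $c\in\mathcal H$ computes $x=(I+\lambda X)^{-1}(c)$. We record its *answer* as $(x,\sigma_X(c-x)/\lambda)$. By Minty's theorem [13], the answer exists and is the only point of $\Gamma_X$ satisfying $z+\sigma_X\lambda w=c$.

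Throughout, $L:\mathcal V\to\mathcal G$ is a bounded linear surjection onto a nonzero real Hilbert space, and $K=\ker L$. A *method* is any rule that, given the answers to its first $k\geq 0$ evaluations, names an iterate $u^k\in\mathcal G$ and chooses the operator, parameter and argument of the next evaluation. An algorithm with several evaluations per iteration fits this definition by repeating its iterates.

A maximal monotone pair is *solvable* if $S_{\rm e}(A,B)\neq\emptyset$. An operator is *regular* if it is everywhere defined, single-valued, Lipschitz and strongly monotone. For a pair of regular operators, $S_{\rm e}(A,B)$ is a single point, which we call the *extended solution*.

A method is *convergent* on a class of pairs if, for each pair in the class, $\{u^k\}$ converges weakly to a point of $L(S_{\rm e}(A,B))$. We call $L$ *admissible* for the class if some convergent method also satisfies, for each pair in the class,

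$$\|u^{k+1}-Lp\|\le\|u^k-Lp\|\qquad\forall\,k\ge0,\ p\in S_{\rm e}(A,B).$$

Let $D_A$ and $D_B$ be the sets of answers that a method has received from $A$ and $B$ in its first $k$ evaluations. Every pair with $D_A\subseteq\Gamma_A$ and $D_B\subseteq\Gamma_B$ produces the same first $k$ answers, and thus the same $u^0,\dots,u^k$. We construct such pairs with the following lemma, proved in Appendix A.

**Lemma 1** *Let $r$ be a continuous quadratic form on $\mathcal V$ with $0\le r\le\theta\|\cdot\|^2$, where $\theta<1/2$. If $\sigma_Xq\ge r$ on $D-D$, then there is a maximal monotone operator $X$ with $D\subseteq\Gamma_X$ and $\sigma_Xq\ge r$ on $\Gamma_X-\Gamma_X$.*

*If $D$ is finite and $\sigma_Xq(d-d')>0$ for all distinct $d,d'\in D$, then there is a regular operator $X$ with $D\subseteq\Gamma_X$.*

Our main result is the following. Its proof occupies Sections 3–5.

**Proposition 2**

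1. *$L$ is admissible for the class of regular pairs if and only if* (R) *holds.*
2. *If $\dim\mathcal H\ge2$, then $L$ is admissible for the class of all solvable pairs if and only if* (D) *and* (R) *hold.*

## 3 Null vectors in the kernel

In this section, $\dim\mathcal H\ge2$ and $v\in K$ is null. The plan is to keep the answers of $A$ and those of $B$ on opposite sides of a hyperplane parallel to $v$. Any point of that hyperplane can then be made a solution by sliding it along $v$, a motion that $L$ does not detect.

Let $P$ be the orthogonal projector onto $v^\perp$, and define

$$\ell(p)=[v,p],\qquad r(p)=\tfrac14\|Pp\|^2,\qquad Q_X=\sigma_Xq-r .$$

Then $\ell(v)=0$, and

$$Q_X(p+tv)=Q_X(p)+t\,\sigma_X\ell(p)\qquad\forall\,p\in\mathcal V,\ t\in\mathbb R.\tag{3}$$

Consider finite sets $D_A,D_B$ with $Q_X\ge0$ on $D_X-D_X$. We call $p$ *compatible* with these sets if

$$Q_X(p-d)>0\quad\text{and}\quad\sigma_X\ell(p-d)>0\qquad\forall\,d\in D_X,\ X\in\{A,B\}.$$

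The compatible points form an open set. By (3), if $p$ is compatible and $\ell(p')=\ell(p)$, then $p'+tv$ is compatible for all large $t$.

**Lemma 3** *Suppose $p$ is compatible with $D_A,D_B$, and let an evaluation of $X$ be requested. It can be given an answer $d$ such that $Q_X$ is nonnegative on differences of points of $D_X\cup\{d\}$, and the enlarged sets have compatible points arbitrarily close to a point that is itself as close to $p$ as we wish.*

*Proof.* The answer must lie in $N=\{(z,w)\mid z+\sigma_X\lambda w=c\}$. The set $N+\mathbb Rv$ is the preimage of a point or a line of $\mathcal H$ under a bounded linear surjection. Since $\dim\mathcal H\ge2$, it has empty interior. After an arbitrarily small change in $p$, we may therefore assume that $p+\mathbb Rv$ does not meet $N$.

By (3), $Q_X$ is nonnegative on differences of points of $D_X\cup\{p+tv\mid t\ge0\}$. Extend this set by Lemma 1, and let $d$ be the point of the extension lying in $N$. Then $Q_X(p+tv-d)\ge0$ for all $t\ge0$, so

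$$Q_X(p-d)\ge0,\qquad\sigma_X\ell(p-d)\ge0 .$$

It remains to make these inequalities strict. We have

$$Q_X(p'+h)=Q_X(p')+\langle Tp',h\rangle+Q_X(h),\qquad T=\sigma_XJ-\tfrac12P.$$

The operator $T$ is injective because $J$ is an isometry, and $\langle Tv,h\rangle=\sigma_X\ell(h)$. Since $p-d\notin\mathbb Rv$, the vectors $T(p-d)$ and $Tv$ are linearly independent. Choose $h$ having inner product $1$ with both. For all small $\tau>0$, the point $p+\tau h$ satisfies the two new inequalities strictly and still satisfies the old ones. □

**Proposition 4** *Let a method be convergent on all solvable pairs. Suppose $\ell$ takes the same value at $p_1,\dots,p_{m+1}\in\mathcal V$. Let $U_i$ be a weakly open neighborhood of $Lp_i$ for $i\le m$, and let $\epsilon>0$.*

*Then there is a solvable pair with $L(S_{\rm e}(A,B))=\{u^*\}$ and $\|u^*-Lp_{m+1}\|<\epsilon$, on which $u^{k_i}\in U_i$ for some $k_1<\dots<k_m$.*

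*Proof.* We begin with an observation. Suppose $Q_X\ge0$ on $\Gamma_X-\Gamma_X$ for both operators, and $p,p'\in S_{\rm e}(A,B)$. Then

$$0\le Q_A(p-p')+Q_B(p-p')=-2r(p-p').$$

Hence $p-p'\in\mathbb Rv$, and $L(S_{\rm e}(A,B))=\{Lp\}$.

Choose $\epsilon'>0$ so that $L$ maps the closed ball of radius $m\epsilon'$ about $p_i$ into $U_i$ for $i\le m$, and so that $m\epsilon'\|L\|<\epsilon$. We proceed in stages. Stage $i$ begins with finitely many answers and a compatible point within $(i-1)\epsilon'$ of $p_i+\mathbb Rv$. Stage 1 begins with no answers and the point $p_1$.

In stage $i\le m$, answer all further evaluations by Lemma 3, moving the compatible point by a total distance less than $\epsilon'$. The compatible points converge to some $p_\infty$ with $Lp_\infty\in U_i$. By continuity, $Q_X(p_\infty-d)\ge0$ for every answer $d$ of $X$.

Apply Lemma 1 to the set of all answers of $X$ together with $p_\infty$. This gives a pair that produces all these answers and has $L(S_{\rm e}(A,B))=\{Lp_\infty\}$. The method converges on this pair, so $u^{k_i}\in U_i$ for some $k_i$ later than the start of the stage.

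Now discard all but the first $k_i$ answers, and let $p$ be the compatible point at that time. For large $t$, the point $p+(p_{i+1}-p_i)+tv$ is compatible. It lies within $i\epsilon'$ of $p_{i+1}+\mathbb Rv$, so it can begin stage $i+1$.

At stage $m+1$, we simply apply Lemma 1 to the retained answers together with the compatible point. The resulting pair has the stated properties. □

**Corollary 5** *Suppose $\dim\mathcal H\ge2$ and* (D) *fails. For every method convergent on all solvable pairs and every $R>0$, there is a solvable pair with $L(S_{\rm e}(A,B))=\{u^*\}$ for which $\|u^0-u^*\|<1$ and $\sup_k\|u^k-u^*\|>R$. In particular, $L$ is not admissible for the class of all solvable pairs.*

*Proof.* We claim that the null vector $v\in K$ can be chosen with $\ker\ell\not\subseteq K$. If the first choice fails, then $K=\ker\ell$, because $L\neq0$. This hyperplane contains a nonzero vector of $\mathcal H\times\{0\}$ and a nonzero vector of $\{0\}\times\mathcal H$. Both are null, and at least one of them, say $v'$, is not parallel to $v$. The hyperplane $\ker[v',\cdot]$ then differs from $K$, so $v'$ will do.

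Take $h\in\ker\ell$ with $\|Lh\|=1$, and $p_2$ with $Lp_2=u^0$. Apply Proposition 4 with $m=1$, $\epsilon=1$, and

$$p_1=p_2+(R+2)h,\qquad U_1=\{u\mid\langle u-u^0,Lh\rangle>R+1\}.\qquad\square$$

## 4 Kernels of infinite dimension

We now work only with regular pairs. Call an evaluation of $X$ with parameter $\lambda$ *matched* if $(z,w)\mapsto z-\sigma_X\lambda w$ has finite rank on $K$. If (R) fails, no evaluation is matched.

For $d\in\mathcal V$, let $d^\flat\in K^*$ be the restriction of $[d,\cdot]$ to $K$. Fix a finite-dimensional subspace $E\subseteq K^*$. We call a sequence of answers *generic modulo $E$* if each answer $d$ satisfies one of the following:

* It repeats an earlier answer of the same operator.
* $d^\flat$ lies outside the span of $E$ and the functionals of all earlier answers.

For such a sequence, $D_A$ and $D_B$ are disjoint, and the functionals $d^\flat$, $d\in D_A\cup D_B$, are linearly independent modulo $E$.

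**Lemma 6** *Suppose a method makes no matched evaluation on any regular pair. Let $(A,B)$ be a regular pair whose first $k_0$ answers are generic modulo $E$, and let $\epsilon>0$. Then there is a regular pair with the same first $k_0$ answers, whose entire sequence of answers is generic modulo $E$, and whose extended solution is within $\epsilon$ of that of $(A,B)$.*

*Proof.* Measure a perturbation of an operator by the sum of its supremum norm and its Lipschitz constant. By strong monotonicity, there is $\epsilon'>0$ such that perturbations of total size at most $\epsilon'$ keep the pair regular and move its extended solution by less than $\epsilon$.

Consider the evaluations after the first $k_0$ in turn. Suppose the current one calls $X$ with parameter $\lambda$, and the current operator would answer $d=(x,\sigma_XX(x))$. If $d$ repeats an earlier answer of $X$, change nothing.

Otherwise, $x$ differs from the first components of all earlier answers of $X$. Take a Lipschitz function $\beta:\mathcal H\to[0,1]$ that vanishes at those points and equals $1$ near $x$. For small $e\in\mathcal H$, replace $X$ by

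$$X+\beta(\cdot)\,\big(X(x)+e-X(x-\lambda e)\big).$$

The size of this perturbation tends to $0$ with $e$. It preserves the earlier answers and changes the current one to $d+(-\lambda e,\sigma_Xe)$. Now

$$[(-\lambda e,\sigma_Xe),(z,w)]=\sigma_X\langle e,\,z-\sigma_X\lambda w\rangle .$$

Since the evaluation is not matched, the bounded linear map $e\mapsto(-\lambda e,\sigma_Xe)^\flat$ has infinite rank. The vectors $e$ for which the new answer fails to be generic therefore lie in a proper closed affine subspace. Choose $e$ outside this subspace, so small that the $j$th perturbation has size at most $2^{-j}\epsilon'$.

The perturbations are summable, and each preserves all earlier answers. The limiting pair thus has the required properties. □

**Proposition 7** *A method that makes no matched evaluation on any regular pair cannot be both convergent and Fejér monotone on the class of regular pairs. In particular,* (R) *is necessary in both parts of Proposition 2.*

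*Proof.* Suppose the method has both properties. Since unmatched evaluations exist, $\mathcal H$ is infinite-dimensional.

Any $(z,w)$ is the extended solution of the regular pair $A(x)=x-z-w$, $B(x)=x-z+w$. By Lemma 6 with $k_0=0$ and $E=\{0\}$, there is therefore a regular pair with generic answers and $u^0\notin L(S_{\rm e}(A,B))$. Convergence gives some $k$ with $g=u^0-u^k\ne0$.

Let $D_A,D_B$ hold the first $k$ answers. If $p$ is the extended solution of any regular pair giving these answers, Fejér monotonicity requires

$$2\langle g,Lp\rangle\le\|u^0\|^2-\|u^k\|^2.\tag{4}$$

Choose $v_1$ with $Lv_1=g$. The functionals $d^\flat$ are linearly independent, so by adding an element of $K$ we may arrange that $[v_1,d]=-\sigma_X$ for all $d\in D_X$ and both $X$.

Next, impose on $v_2\in\mathcal V$ the finitely many linear conditions

$$[v_2,v_1]=0,\qquad\langle g,Lv_2\rangle=0,\qquad[v_2,d]=0\quad\forall\,d\in D_A\cup D_B.$$

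They have nonzero solutions both in $N_1$, where $q<0$, and in $N_{-1}$, where $q>0$. We may thus also require $q(v_2)=-q(v_1)$.

The vector $v=v_1+v_2$ then has $q(v)=0$, and

$$\sigma_Xq(tv-d)=t+\sigma_Xq(d)\qquad\forall\,d\in D_X .$$

These quantities are positive for large $t$. Distinct answers of a regular operator also satisfy the strict inequality of Lemma 1. That lemma therefore gives a regular pair with the same first $k$ answers and extended solution $tv$. But $\langle g,L(tv)\rangle=t\|g\|^2$, which violates (4) for large $t$. □

When $q$ vanishes on $K$, more is true.

**Proposition 8** *Suppose $K$ is infinite-dimensional and $q=0$ on $K$. Let a method be convergent on all regular pairs. For any $u^*\in\mathcal G$ and any nonempty weakly open sets $U_1,\dots,U_m\subseteq\mathcal G$, there is a regular pair with $L(S_{\rm e}(A,B))=\{u^*\}$ on which $u^{k_i}\in U_i$ for some $k_1<\dots<k_m$.*

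*Proof.* By (2), $K\cap N_\eta=\{0\}$ for all $\eta\ne0$, so no evaluation is matched. Choose $p_i$ with $Lp_i\in U_i$ for $i\le m$, and $p_{m+1}$ with $Lp_{m+1}=u^*$. Let $E$ be the span of $p_1^\flat,\dots,p_{m+1}^\flat$.

Suppose we have finitely many answers, possibly none, that come from a regular pair and are generic modulo $E$. For each $i$, the functionals $(p_i-d)^\flat$ are linearly independent. So some $v\in K$ satisfies $[v,p_i-d]=\sigma_X$ for all $d\in D_X$ and both $X$. Since $q(v)=0$,

$$\sigma_Xq(p_i+tv-d)=\sigma_Xq(p_i-d)+t>0$$

for large $t$. Lemma 1 then supplies a regular pair that gives these answers and has $L(S_{\rm e}(A,B))=\{Lp_i\}$.

For $i=1,\dots,m$ in turn, take this pair and perturb it by Lemma 6, keeping the image of its extended solution in $U_i$. Run the method until it produces a new iterate in $U_i$, and retain the answers received so far. Finish with the unperturbed pair for $i=m+1$. □

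## 5 A projective method for each admissible target

Exchanging $A$ with $B$ and replacing $w$ by $-w$ reverses the signs of $q$ and $\eta$. When (R) holds, we may therefore assume $\eta>0$.

If (D) also holds, then $q$ has one sign on $K\setminus\{0\}$, because a segment joining points of opposite signs would contain a null vector. We may then arrange both that $\eta>0$ and that $q<0$ on $K\setminus\{0\}$. Indeed, if $K$ is finite-dimensional, every $\eta$ satisfies (R). Otherwise $K\cap N_\eta\neq\{0\}$, and (2) ties the two signs together.

With these normalizations, define

$$K_0=K\cap N_\eta,\qquad F=K\cap K_0^\perp,\qquad\gamma=\frac{\eta}{1+\eta^2}.$$

Condition (R) says that $F$ is finite-dimensional. The method below handles $K_0$ by making every separator constant along it, and handles $F$ by retaining old separators.

**Algorithm 1 (Projective splitting modulo $K$)** *Given:*

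* *A solvable pair $(A,B)$*
* *A map $L$ satisfying* (R) *with $\eta>0$*
* *An arbitrary $u^0\in\mathcal G$.*

*Set $C_0=\mathcal V$. For $k=0,1,\dots$:*

1. *Let $p^k$ be the point of least norm in $C_k\cap L^{-1}(u^k)$.*
2. *Evaluate $B$ to find the point $p_B^k$ of $\Gamma_B$ in $p^k+N_\eta$. With $P_{K_0}$ the orthogonal projector onto $K_0$, set*
$$\tilde p^k=p^k+P_{K_0}(p_B^k-p^k).$$
3. *Evaluate $A$ to find the point $p_A^k$ of $\Gamma_A$ in $\tilde p^k+N_{-\eta}$.*
4. *Define*
$$\varphi_k(p)=q(p-p_A^k)-q(p-p_B^k),\qquad C_{k+1}=\{p\in C_k\mid\varphi_k(p)\le0\},$$
*and let $u^{k+1}$ be the projection of $u^k$ onto $L(C_{k+1})$.*

The function $\varphi_k$ is the decomposable separator of [7, Lemma 4]. Let

$$\delta_k^2=\|p_A^k-\tilde p^k\|^2+\|p_B^k-\tilde p^k\|^2,\qquad\delta_k\ge0.$$

**Lemma 9** *Algorithm 1 is well defined, and $S_{\rm e}(A,B)\subseteq C_k$ for all $k$. Each $\varphi_k$ is affine and constant along $K_0$, and $p^k\perp K_0$. Furthermore,*

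$$\varphi_k(p^k)=\gamma\delta_k^2,\qquad\|\nabla\varphi_k\|\le\sqrt2\,\delta_k,\qquad\delta_k\le\frac{\sqrt2}{\gamma}\|p^k-p\|\quad\forall\,p\in C_{k+1}.\tag{5}$$

*Proof.* Monotonicity gives $\varphi_k\le0$ on $S_{\rm e}(A,B)$. Expanding $q$ shows that $\varphi_k$ is affine, with linear part $[\,\cdot\,,p_B^k-p_A^k]$. This gives the bound on $\nabla\varphi_k$.

The vector $p_B^k-\tilde p^k$ lies in $N_\eta$ and is orthogonal to $K_0$, while $p_A^k-\tilde p^k\in N_{-\eta}$. By (2) and polarization, the linear part of $\varphi_k$ vanishes on $K_0$. Hence $\varphi_k(p^k)=\varphi_k(\tilde p^k)=\gamma\delta_k^2$, again by (2).

The last inequality in (5) follows from the first two, since $\varphi_k(p)\le0$ on $C_{k+1}$. The set $C_k\cap L^{-1}(u^k)$ is invariant under translation by $K_0$, so its least-norm point is orthogonal to $K_0$.

Finally, write $C_k=\Theta^{-1}(\Pi)$ with $\Theta:\mathcal V\to\mathbb R^k$ bounded and linear, and $\Pi$ a polyhedron. Then $C_k+K=\Theta^{-1}(\Pi+\Theta(K))$ is closed. Since $L$ maps $K^\perp$ isomorphically onto $\mathcal G$, the nonempty convex set $L(C_k)$ is closed. The projection in step 4 therefore exists. □

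**Proposition 10** *In Algorithm 1, assume either that $q<0$ on $K\setminus\{0\}$ or that the pair is regular. Then $\{u^k\}$ is Fejér monotone to $L(S_{\rm e}(A,B))$ and converges weakly to a point of that set.*

*Proof.* For every $p^*\in S_{\rm e}(A,B)$, the projection in step 4 gives

$$\|u^{k+1}-Lp^*\|^2\le\|u^k-Lp^*\|^2-\|u^{k+1}-u^k\|^2.$$

This proves Fejér monotonicity. Write $p^k=s^k+f^k$ with $s^k\in K^\perp$ and $f^k\in F$. Since $Ls^k=u^k$, the sequence $\{s^k\}$ is bounded and $s^{k+1}-s^k\to0$. Fix $p^*\in S_{\rm e}(A,B)$.

*A growth estimate.* We claim that, for some constant $M$,

$$\|p^k\|\le\|\tilde p^k\|\le M(1+\delta_k)\qquad\forall\,k.\tag{6}$$

The first inequality holds because $p^k\perp K_0$. For the second, we use the fact that $\theta\|n\|^2\le\|n\|\|e\|+\frac12\|e\|^2$, with $\theta>0$ fixed, bounds $\|n\|$ by a constant multiple of $\|e\|$.

Suppose first that $q<0$ on $K\setminus\{0\}$. On $K_0$ we have $q=-\gamma\|\cdot\|^2$. So $K$ is the direct sum of $K_0$ and its $[\cdot,\cdot]$-orthogonal complement in $K$, which is finite-dimensional. It follows that $q\le-\theta\|\cdot\|^2$ on $K$ for some $\theta>0$. Take

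$$n=\tilde p^k-s^k\in K,\qquad e=(p_B^k-\tilde p^k)+s^k-p^*.$$

Monotonicity of $B$ yields

$$0\le q(p_B^k-p^*)=q(n+e)\le-\theta\|n\|^2+\|n\|\|e\|+\tfrac12\|e\|^2,$$

and (6) follows.

If instead the pair is regular, then $q\ge\theta\|\cdot\|^2$ on $\Gamma_B-\Gamma_B$ for some $\theta>0$. Take $n=p_B^k-p^*$ and $e=p_A^k-p_B^k$. Monotonicity of $A$ yields

$$0\ge q(n+e)\ge\theta\|n\|^2-\|n\|\|e\|-\tfrac12\|e\|^2.$$

Since $\|e\|\le\sqrt2\,\delta_k$, we again obtain (6).

*Boundedness.* Suppose $\|p^k\|\to\infty$ along a subsequence. Since $\{s^k\}$ is bounded and $F$ is finite-dimensional, we may assume that $p^k/\|p^k\|\to f$ strongly along it. By (6), $\delta_k\to\infty$ along the same subsequence. From (5),

$$\langle\nabla\varphi_k,p^k-p^*\rangle\ge\gamma\delta_k^2\ge\frac{\gamma}{\sqrt2}\,\delta_k\|\nabla\varphi_k\|.$$

In particular, $\nabla\varphi_k\neq0$ for large $k$ in the subsequence. Dividing by $\|\nabla\varphi_k\|\|p^k\|$ and using (6), we find an index $i$ with $\langle\nabla\varphi_i,f\rangle>0$. Then $\varphi_i(p^k)\to+\infty$ along the subsequence, contradicting $p^k\in C_{i+1}$ for $k>i$.

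Thus $\{p^k\}$ is bounded. By (5) with $p=p^*$, so is $\{\delta_k\}$, and by (6), so is $\{\tilde p^k\}$.

*Weak limit points.* Let $u^{k_l}\rightharpoonup\bar u$. Since $s^{k+1}-s^k\to0$, we can choose integers $m_l\to\infty$ so slowly that

$$\max_{0\le j\le m_l}\|s^{k_l+j}-s^{k_l}\|\to0.$$

The sequence $\{f^k\}$ is bounded in a finite-dimensional space. By the pigeonhole principle, there are indices $k_l\le i_l<j_l\le k_l+m_l$ with $f^{i_l}-f^{j_l}\to0$. Hence $p^{i_l}-p^{j_l}\to0$. As $p^{j_l}\in C_{i_l+1}$, (5) gives $\delta_{i_l}\to0$.

Passing to a subsequence, let $\tilde p^{i_l}\rightharpoonup\bar p$. Then $L\bar p=\bar u$. Both $p_A^{i_l}$ and $p_B^{i_l}$ converge weakly to $\bar p$, and their difference converges strongly to $0$. Lemma 13 in Appendix A gives $\bar p\in S_{\rm e}(A,B)$.

Every weak limit point of $\{u^k\}$ therefore lies in $L(S_{\rm e}(A,B))$. A Fejér monotone sequence whose weak limit points all lie in its target converges weakly to a point of that target [3, Theorem 5.5]. □

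Corollary 5 and Propositions 7 and 10 together prove Proposition 2.

## 6 Consequences and special cases

### 6.1 The original solution set

Let $L(z,w)=z$, so that $L(S_{\rm e}(A,B))=(A+B)^{-1}(0)$ and $K=\{0\}\times\mathcal H$. Condition (D) fails, and (R) holds only in finite dimension. Thus, even in the plane, no method is both convergent and Fejér monotone to $(A+B)^{-1}(0)$ for all solvable pairs.

In infinite dimension, Proposition 8 applies with $u^*=u^0$. Every method convergent on regular pairs therefore has a regular instance on which it starts at the solution and then visits any prescribed finite list of nonempty weakly open sets.

For comparison, the methods of [7] satisfy

$$\|z^k-z^*\|^2\le\|z^0-z^*\|^2+\|w^0-w^*\|^2\qquad\forall\,(z^*,w^*)\in S_{\rm e}(A,B).$$

Corollary 5 shows that, when $\dim\mathcal H\ge2$, no method convergent on all solvable pairs has such a bound without some dependence on the instance beyond $\|z^0-z^*\|$. Here we mean a bound that stays finite as $\|z^0-z^*\|$ ranges over $[0,1]$.

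In finite dimension, a constraint qualification removes the obstruction.

**Proposition 11** *If $\mathcal H$ is finite-dimensional, then $L(z,w)=z$ is admissible for the class of solvable pairs with $0\in\operatorname{int}(\operatorname{dom}B-\operatorname{dom}A)$.*

*Proof.* Run Algorithm 1 with $\eta=1$. Here $K_0=\{0\}$ and $\tilde p^k=p^k$. In iteration $k$, also evaluate $(I+A)^{-1}$ and $(I+B)^{-1}$ at the $k$th term of a dense sequence. When forming $C_{k+1}$, impose the separators built from all pairs of answers $(y,-a)\in\Gamma_A$ and $(x,b)\in\Gamma_B$ found so far.

The $w$-gradient of such a separator is $x-y$. Each resolvent maps $\mathcal H$ continuously onto the domain of its operator, so these differences are dense in $\operatorname{dom}B-\operatorname{dom}A$. Finitely many of them therefore have $0$ in the interior of their convex hull.

Once the corresponding separators have been imposed, boundedness of $\{u^k\}$ implies boundedness of $\{p^k\}$. The first and last parts of the proof of Proposition 10 then apply unchanged. □

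### 6.2 Douglas-Rachford targets

In this subsection, $\dim\mathcal H\ge2$ and admissibility refers to all solvable pairs.

Suppose the blocks of $L$ are scalar multiples of the identity. Then $K$ is either $\{0\}$ or $\{(\zeta h,\omega h)\mid h\in\mathcal H\}$ for some scalars $\zeta,\omega$, not both zero. In the second case, Proposition 2 gives admissibility exactly when $\zeta\omega\ne0$. Up to isomorphism, the possible targets are thus $S_{\rm e}(A,B)$ and the sets $S_\eta(A,B)$ with $\eta\ne0$. Negative $\eta$ corresponds to Douglas-Rachford splitting with the operators exchanged.

If $\dim\mathcal H=d<\infty$, only (D) matters. It forces $K$ to meet both coordinate subspaces trivially, so $\dim\mathcal G\ge d$. Equality holds precisely when $L$ is, up to isomorphism, $z+Gw$ for a matrix $G$ whose symmetric part is positive or negative definite.

If $\mathcal H$ is infinite-dimensional and $G$ is bounded, then $z+Gw$ is admissible precisely when $\langle Gw,w\rangle\neq0$ for all $w\ne0$ and $G-\eta I$ has finite rank for some $\eta\ne0$. So a preconditioned Douglas-Rachford target is generally out of reach of unpreconditioned resolvents, however many are evaluated.

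Finally, let $L$ be admissible with $K$ infinite-dimensional. The number $\eta$ in (R) is then unique, since two different values would give $K$ finite dimension. The only matched evaluations are those of $(I+\eta A)^{-1}$ when $\eta>0$, and those of $(I+|\eta|B)^{-1}$ when $\eta<0$. By Proposition 7, every convergent Fejér method for $L$ must, on some regular pair, use that exact parameter.

Consequently, a target that works for every parameter sequence in a nondegenerate interval, as $S_{\rm e}(A,B)$ does in [7], can discard only finitely many dimensions of $\mathcal H\times\mathcal H$. The variable-stepsize Douglas-Rachford methods of [1, 11] are consistent with this conclusion, since their analyses do not rest on one fixed set $S_\eta(A,B)$.

### 6.3 More than two operators

For $n$ maximal monotone operators, the extended solution set of [8] is

$$S_{\rm e}(A_1,\dots,A_n)=\Big\{(z,w_1,\dots,w_n)\ \Big|\ w_i\in A_i(z)\ \ \forall i,\ \ \textstyle\sum_iw_i=0\Big\}.$$

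Define methods as before, allowing evaluations of any $A_i$. Let $Y$ be a real $m\times(n+1)$ matrix, acting blockwise from $\mathcal H^{n+1}$ to $\mathcal H^m$. Let $\Omega$ be the $n$-dimensional space $\{(\zeta,\omega)\in\mathbb R\times\mathbb R^n\mid\sum_i\omega_i=0\}$.

**Corollary 12** *Let $\mathcal H$ be infinite-dimensional and $Y|_\Omega\ne0$. Suppose some method is Fejér monotone to $Y(S_{\rm e}(A_1,\dots,A_n))$, and converges weakly to a point of this set, whenever the set is nonempty. Then $Y|_\Omega$ has rank at least $n-1$. In particular, $m\ge n-1$.*

*Proof.* Suppose the rank is at most $n-2$. Then the kernel of $Y|_\Omega$ has dimension at least two, so it contains a vector $(0,\omega)$ with $\omega\neq0$. If $Y(1,0)\neq0$, keep this $\omega$. Otherwise, choose instead some $(0,\omega)\in\Omega$ with $Y(0,\omega)\neq0$. In either case, scale $\omega$ so that its positive entries sum to $1$.

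Given a regular pair with extended solution $(z^*,w^*)$, set $A_i=\omega_iB$ if $\omega_i\ge0$, and $A_i=|\omega_i|A$ otherwise. Evaluations of the $A_i$ can be simulated by evaluations of $A$ and $B$. The set $S_{\rm e}(A_1,\dots,A_n)$ is the single point $(z^*,\omega_1w^*,\dots,\omega_nw^*)$.

Its image under $Y$ is $(c_1\xi^*,\dots,c_m\xi^*)$, where $c\in\mathbb R^m$ is nonzero and independent of the pair. Here $\xi^*=z^*$ in the first case, and $\xi^*=w^*$ in the second.

The vectors $\xi^k=\sum_jc_ju_j^k/\|c\|^2$ thus define a method convergent on regular pairs, for $L(z,w)=z$ or $L(z,w)=w$ respectively. Whenever $\xi^*=0$, Fejér monotonicity gives

$$\|\xi^k\|\le\frac{\|u^k\|}{\|c\|}\le\frac{\|u^0\|}{\|c\|}\qquad\forall\,k.$$

This contradicts Proposition 8, applied with $u^*=0$ and an open half-space that misses the closed ball of radius $\|u^0\|/\|c\|$. □

The method of [12] attains the bound. It is an averaged iteration on $\mathcal H^{n-1}$ whose fixed points are the images of the extended solutions under $(z+w_1+\dots+w_i)_{i<n}$.

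## References

[1] F. Atenas, H. H. Bauschke, M. N. Dao, and M. K. Tam. Relocated fixed-point iterations with applications to variable stepsize resolvent splitting. arXiv:2507.07428, 2025.

[2] H. H. Bauschke. A note on the paper by Eckstein and Svaiter on "General projective splitting methods for sums of maximal monotone operators". *SIAM J. Control Optim.*, 48(4):2513–2515, 2009.

[3] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, second edition, 2017.

[4] K. Bredies, E. Chenchene, D. A. Lorenz, and E. Naldi. Degenerate preconditioned proximal point algorithms. *SIAM J. Optim.*, 32(3):2376–2401, 2022.

[5] P. L. Combettes. The geometry of monotone operator splitting methods. *Acta Numer.*, 33:487–632, 2024.

[6] J. Eckstein and D. P. Bertsekas. On the Douglas-Rachford splitting method and the proximal point algorithm for maximal monotone operators. *Math. Programming*, 55(3):293–318, 1992.

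[7] J. Eckstein and B. F. Svaiter. Projective splitting methods for pairs of monotone operators. Manuscript, August 13, 2003.

[8] J. Eckstein and B. F. Svaiter. General projective splitting methods for sums of maximal monotone operators. *SIAM J. Control Optim.*, 48(2):787–811, 2009.

[9] Z. Jia, Y. Shehu, and Y. Yao. Anderson acceleration of the proximal point method: the exact adaptive minimax, a spectral phase transition, and optimal safeguarding. arXiv:2607.24643, 2026.

[10] P.-L. Lions and B. Mercier. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.*, 16(6):964–979, 1979.

[11] D. A. Lorenz and Q. Tran-Dinh. Non-stationary Douglas-Rachford and alternating direction method of multipliers: adaptive stepsizes and convergence. *Comput. Optim. Appl.*, 74:67–92, 2019.

[12] Y. Malitsky and M. K. Tam. Resolvent splitting for sums of monotone operators with minimal lifting. *Math. Programming*, 201:231–262, 2023.

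[13] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 29:341–346, 1962.

[14] M. Morin, S. Banert, and P. Giselsson. Frugal splitting operators: representation, minimal lifting, and convergence. arXiv:2206.11177, 2022.

[15] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[16] E. K. Ryu. Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting. *Math. Programming*, 182:233–273, 2020.

[17] S. Simons. *From Hahn-Banach to Monotonicity*. Springer, second edition, 2008.

[18] P. Tseng. A modified forward-backward splitting method for maximal monotone mappings. *SIAM J. Control Optim.*, 38(2):431–446, 2000.

[19] F. A. Valentine. A Lipschitz condition preserving extension for a vector function. *Amer. J. Math.*, 67:83–93, 1945.

## A Two technical results

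The proof of Lemma 1 adapts Minty's correspondence between monotone and nonexpansive maps. It uses two classical theorems:

* A monotone operator $X$ is maximal if and only if $I+X$ is surjective [13].
* A nonexpansive map from a subset of one Hilbert space into another has a nonexpansive extension to the whole space [19].

*Proof of Lemma 1.* By the reflection $w\mapsto-w$, it suffices to treat $X=B$. Let $Q=q-r$. The space $\mathcal V$ is the orthogonal sum of $N_1$ and $N_{-1}$. By (2), $Q\le-\frac12\|\cdot\|^2$ on $N_1$, and $Q\ge(\frac12-\theta)\|\cdot\|^2$ on $N_{-1}$.

Let $W$ be the $Q$-orthogonal complement of $N_1$. Since $\sqrt{-Q}$ is an equivalent Hilbert norm on $N_1$, the Riesz representation theorem gives $\mathcal V=W\oplus N_1$. Write $p\in W$ as $p=n'+n$ with $n'\in N_{-1}$ and $n\in N_1$. Then

$$Q(p)=Q(n')-Q(n)\ge(\tfrac12-\theta)\|p\|^2,$$

so $\sqrt Q$ is an equivalent Hilbert norm on $W$.

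In these norms, the condition $Q\ge0$ on $D-D$ says that $D$ is the graph of a nonexpansive map from a subset of $W$ into $N_1$. Extend this map to all of $W$, and call the resulting graph $\Gamma_B$. Then $q\ge r\ge0$ on $\Gamma_B-\Gamma_B$, and $\Gamma_B$ meets every translate of $N_1$. Thus $B$ is monotone and $I+B$ is surjective, so $B$ is maximal.

For the second assertion, take $r=\theta\|\cdot\|^2$ with $\theta>0$ small enough for the finite set $D$. The resulting operator is single-valued, Lipschitz and strongly monotone. Its inverse is maximal and strongly monotone, hence surjective, so $B$ is everywhere defined. □

The last lemma is [7, Proposition 10] without the hypothesis that $A+B$ is maximal, an improvement due to Bauschke [2]. We include a proof in our notation.

**Lemma 13** *Let $A$ and $B$ be maximal monotone. Suppose $p_A^l\in\Gamma_A$ and $p_B^l\in\Gamma_B$ both converge weakly to $\bar p$, and $\|p_A^l-p_B^l\|\to0$. Then $\bar p\in S_{\rm e}(A,B)$.*

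*Proof.* After passing to a subsequence, $q(p_A^l)$ and $q(p_B^l)$ have a common limit, which we write as $q(\bar p)-\kappa$. For $d\in\Gamma_X$, taking limits in $\sigma_Xq(p_X^l-d)\ge0$ gives

$$\sigma_Xq(\bar p-d)\ge\sigma_X\kappa .$$

Choose $X$ with $\sigma_X\kappa\ge0$. Maximality gives $\bar p\in\Gamma_X$, and setting $d=\bar p$ then shows that $\kappa=0$. The same argument now applies to the other operator. □
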